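# A Phase Transition in the Scaling Law of Forgetting: Continual Linear Regression beyond a Common Eigenbasis

Claude

*Autonomous unpublished manuscript*

## Abstract

Does a model trained on similar tasks, one after another, obey the same scaling law as a model trained on their mixture? We answer this question for stochastic gradient descent (SGD) in linear regression. The task covariances agree up to a ratio $\kappa$ in the semidefinite order, but they need not commute. We first bound forgetting in terms of the full spectrum. The exponential contraction of existing bounds is replaced by a power law with exponent $4\sqrt\kappa/(1+\sqrt\kappa)^2$. For power-law spectra, we then determine the exact worst-case exponent of forgetting and find a phase transition. Up to an explicit critical ratio, every task sequence has the exponent of joint training. Beyond it, the exponent deteriorates, and for hard targets forgetting can grow without bound. The bad sequences consist of Gaussian tasks with nearly identical eigenvalues. For a range of targets that includes the isotropic one, we also determine the exponent of the best step-size schedule and show that no schedule removes the transition. Averaging the iterates does remove it.

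## 1 Introduction

A continual learner meets its tasks in sequence and cannot return to old data. Its error on early tasks may therefore rise as training proceeds. The natural benchmark is joint training, in which the same data sources are mixed. A basic goal of the theory is to identify when sequential training falls behind this benchmark, and by how much.

Ding et al. (2024) introduced a model in which this question can be made precise. SGD takes $N$ steps on each of $M$ regression tasks that share a target but have different covariances. They bound forgetting through the eigenvalues of these covariances, and use the bounds to study task order, step size and dimension. Their proofs combine the tasks one eigenvalue at a time, which presupposes a common eigenbasis. The mean error along each eigenvector then contracts separately, by an amount that does not depend on the order.

Without a common eigenbasis, error can move between directions, and for unrestricted tasks forgetting can be catastrophic (Evron et al., 2022). This paper studies the case in between, where the tasks are similar but their eigenvectors differ. We let every covariance lie between $(1-\delta)H$ and $(1+\delta)H$ for a reference matrix $H$, and set
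$$
\kappa=\frac{1+\delta}{1-\delta},\qquad \rho=\Big(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\Big)^2,\qquad \gamma=1-\rho. \tag{1}
$$
Between two tasks, such a shift costs a constant factor. Along a sequence, it can change the exponent. Our contributions are the following.

First, we prove a forgetting bound for an arbitrary spectrum under a fourth moment condition. Let $T$ be the sum of the step sizes. For an isotropic target, the usual factor $e^{-2T\lambda_i}$ attached to an eigenvalue $\lambda_i$ becomes $(1+T\lambda_i)^{-\gamma}$.

Second, we find the scaling law. Let the eigenvalues be $i^{-a}$, let the initial risk in direction $i$ be $i^{-b}$, and let the step size be $\eta\ge1/N$. The worst-case forgetting is of order
$$
(\eta N)^{-\frac{b-1}{a}}M^{-p+o(1)}+\eta,\qquad 
p=\min\Big\{\frac{b-1}{a},\ \frac ba-\rho,\ 2-2\rho\Big\}. \tag{2}
$$
The first entry of the minimum is the exponent of joint training. For an isotropic target ($b=a$), it holds for all task sequences exactly when
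$$
\kappa\le\Big(\frac{\sqrt a+1}{\sqrt a-1}\Big)^2 .
$$

Finally, we compare two remedies. Above this threshold, and for large $N$, the best step-size schedule still loses a factor of about $M^{1-1/(a\rho)}$ against joint training. The average of the iterates attains the joint rate for every $\kappa$. Step-size decay and averaging have the same exponent on i.i.d. data, but they are polynomially separated in continual learning.

### 1.1 Related Work

**Covariate Shift.** For one training distribution and one test distribution, a bounded likelihood ratio leaves the minimax exponent of kernel regression unchanged (Ma et al., 2023). Liu et al. (2025) study optimal linear algorithms under a single shift. J. Wu et al. (2022) analyze SGD on two consecutive distributions, and D. Wu et al. (2026) derive scaling laws for data mixtures with aligned spectra. Banman et al. (2022) show that a time-varying shift can destabilize SGD with momentum through resonance. Our effect needs no momentum, and every mean update is a contraction.

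**SGD Analysis.** We use the bias–variance method of Jain et al. (2017) and Zou et al. (2021). The power-law model with a random target is that of L. Lin et al. (2024). For i.i.d. data, Li et al. (2026) study optimal schedules, including the power decay that we adapt. Meterez et al. (2026) compare decay with averaging, which goes back to Polyak and Juditsky (1992).

**Theoretical Studies in Continual Learning.** Evron et al. (2022) study adversarial, cyclic and random orders when each task is fitted exactly. Optimal rates for random orders are now known; see Levinstein et al. (2025), Schliserman and Koren (2026), and the references in the latter. S. Lin et al. (2023) give exact formulas for isotropic Gaussian features. The closest work is Ding et al. (2024), from which we take the model, the moment condition and the measure of forgetting.

Two ideas come from other areas. Counterexamples to J.-L. Lions' maximal regularity problem show that uniformly comparable, time-dependent quadratic forms can lose the smoothing properties of a fixed form (Fackler, 2017; Arendt et al., 2017). They suggested looking for a transfer of error across spectral scales. Also, after a change of variables, our mean recursion is gradient descent with a relative gradient error, a classical model in optimization (see de Klerk et al., 2017). We use no theorem from either literature.

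**Notations.** We write $\|v\|_A^2=v^\top Av$. For matrices, $\|\cdot\|$ and $\|\cdot\|_F$ are the operator and Frobenius norms. Constants in $\lesssim,\gtrsim,\asymp$ may depend on $\kappa$ and on the parameter $s$ below. In the power-law model they may also depend on $a,\alpha,\sigma$ and a slack $\varepsilon$. They never depend on $d,M,N$, the step sizes or the tasks.

## 2 Preliminaries

There are $M$ tasks with $N$ samples each, and $n=MN$. The covariates $x_t\in\mathbb R^d$ are independent, and $x_t$ is drawn from task $\lceil t/N\rceil$. The response is $y_t=x_t^\top w^*+z_t$, with independent noise $z_t\sim\mathcal N(0,\sigma^2)$. Task $m$ has covariance $H_m=\mathbb E[xx^\top]$. The forgetting of an output $w$ is its expected excess risk, averaged over the tasks:
$$
G(w)=\frac1{2M}\sum_{m=1}^M\mathbb E\|w-w^*\|_{H_m}^2 .
$$

**Definition 2.1 (Bounded covariate shift).** Fix $\delta\in(0,1)$ and $H=\sum_i\lambda_iv_iv_i^\top$, with orthonormal $v_i$ and $1\ge\lambda_1\ge\dots\ge\lambda_d>0$. A symmetric matrix $K$ is *admissible* if $(1-\delta)H\preceq K\preceq(1+\delta)H$. Throughout, every $H_m$ is admissible.

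**Assumption 2.2 (Fourth moment).** For a fixed $\alpha\ge3$, each task satisfies $\mathbb E[xx^\top Axx^\top]\preceq\alpha\operatorname{tr}(H_mA)H_m$ for all $A\succeq0$.

**Assumption 2.3 (Source condition).** The target is independent of the covariates and the noise. For some $s\in(-1,1]$, it satisfies $\mathbb E[(w_0-w^*)(w_0-w^*)^\top]=H^s$.

**Remark 1.** Centered Gaussian tasks satisfy Assumption 2.2. The case $s=0$ is an isotropic target. The task sequence is fixed before the target and the samples are drawn, so our lower bounds do not use an adaptive adversary.

**Continual Learning via SGD.** Starting from $w_0$, the learner runs
$$
w_t=w_{t-1}-\eta_t(x_t^\top w_{t-1}-y_t)x_t,\qquad t=1,\dots,n.
$$
A *schedule* is any deterministic sequence $\eta_t\in[0,\bar\eta]$, where $\bar\eta\le\min\{1/2,\,1/(4\alpha\operatorname{tr}H)\}$. We put $\eta_{n+1}=0$. The *duration* of a set of steps is the sum of their step sizes. We write $\tau_m$ for the duration of task $m$, with $\tau_0=0$, and
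$$
T_m=\tau_1+\dots+\tau_m,\qquad T=T_M,\qquad S_t=\sum_{j>t}\eta_j .
$$

**Definition 2.4 (Power-law model).** Fix $a>1$, $1<b\le2a$ and $\sigma>0$. Set
$$
\lambda_i=i^{-a},\qquad s=b/a-1,\qquad \bar\eta=\Big(4\alpha\sum_{i\ge1}i^{-a}\Big)^{-1}.
$$
For a given schedule, $\mathcal G$ is the supremum of $G(w_n)$ over all task sequences satisfying the conditions above. Upper bounds hold for every $d$. Lower bounds assume $d\ge Cn^{1/a}$ for a sufficiently large constant $C$.

## 3 Main Results

Let $K_t=H_{\lceil t/N\rceil}$. The mean error evolves from step $j$ to step $t$ by
$$
A_{t,j}=(I-\eta_tK_t)\cdots(I-\eta_{j+1}K_{j+1}),\qquad A_{t,t}=I.
$$
Define
$$
\mathrm{err}_{\rm bias}=\|H^{1/2}A_{n,0}H^{s/2}\|_F^2,\qquad 
\mathrm{err}_{\rm var}=\sum_{t=1}^n\eta_t^2\|H^{1/2}A_{n,t}K_t^{1/2}\|_F^2 .
$$
The spectrum enters our bound through the function
$$
\Psi_s(T,\tau)=\sum_i\frac{\bar\lambda_i^{\,1+s}}{(1+T\bar\lambda_i)^{\gamma+\min\{s,\gamma\}}},\qquad \bar\lambda_i=\min\Big\{\lambda_i,\frac1{1+\tau}\Big\}.
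$$
The truncation affects the directions that a single task of duration $\tau$ can learn by itself.

**Theorem 3.1 (Upper Bound).** *For any spectrum and any nonincreasing schedule, $G(w_n)\le\mathrm{err}_{\rm bias}+\bar\sigma^2\,\mathrm{err}_{\rm var}$, where*
$$
\begin{aligned}
\mathrm{err}_{\rm bias}&\lesssim \ell\,\Psi_s(T,\tau_M),\\
\mathrm{err}_{\rm var}&\lesssim\sum_{t=1}^n(\eta_t-\eta_{t+1})\,\Psi_0\big(S_t,\min\{S_t,\tau_M\}\big),\\
\bar\sigma^2&\lesssim\sigma^2+\alpha\max_{0\le m<M}\Psi_{\min\{s,0\}}(T_m,\tau_m).
\end{aligned}
$$
*Here $\ell=1$ if $s\ne\gamma$, and $\ell=\log(2+T/(1+\tau_M))$ if $s=\gamma$.*

For $s\ge0$, the last line reads $\bar\sigma^2\lesssim\sigma^2+\alpha\operatorname{tr}H$. For a constant step $\eta$, the second line reads $\mathrm{err}_{\rm var}\lesssim\eta\operatorname{tr}H$.

The lower bound applies to arbitrary schedules, including those with restarts. In the power-law model, put
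$$
p_0=\frac{b-1}a=1+s-\frac1a,\qquad p=\min\{p_0,\ s+\gamma,\ 2\gamma\},\qquad \Delta=\max\Big\{\rho-\frac1a,\ 0\Big\}.
$$
This $p$ is the exponent in (2).

**Theorem 3.2 (Lower Bound).** *In the power-law model, for every $\varepsilon>0$ there is a constant $\Lambda\ge8$ with the following property. Take any schedule and any $\tau$ such that $1\le\tau\le T$ and*
$$
\tau_m\le\tau+S_{mN}/\Lambda\qquad\text{for all }m. \tag{3}
$$
*Then*
$$
\mathcal G\gtrsim\Big(T^{-p_0}+\frac{T^{1/a}}n\Big)\Big(\frac T\tau\Big)^{\Delta-\varepsilon}. \tag{4}
$$
*If in addition $\tau_m\le\tau$ for all $m$, then*
$$
\mathcal G\gtrsim\tau^{-p_0}(T/\tau)^{-p-\varepsilon}. \tag{5}
$$
*Both bounds are attained by Gaussian tasks whose distribution changes only $O(\log(2T/\tau))$ times. The $i$-th eigenvalue of each of these tasks lies in $[(1-\varepsilon)\lambda_i,(1+\varepsilon)\lambda_i]$.*

Together, the two bounds give our main result.

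**Theorem 3.3 (Scaling Law).** *In the power-law model, take a constant step $\eta$ with $T=\eta MN\ge1$, and let $\tau=\max\{1,\eta N\}$. For every $\varepsilon>0$,*
$$
\tau^{-p_0}(T/\tau)^{-p-\varepsilon}+\eta\ \lesssim\ \mathcal G\ \lesssim\ \tau^{-p_0}(T/\tau)^{-p}\log^2(2M)+\eta .
$$
*When $\eta N\ge1$, we have $T/\tau=M$, which gives (2).*

They also determine what the best schedule can achieve, for all $M$ and $N$.

**Theorem 3.4 (Best Schedule).** *In the power-law model, let $a\le b\le a(1+\gamma)$, and put*
$$
R_*=n^{-\frac{b-1}b}\cdot\min\{n^{a/b},\,M^{1/\rho}\}^{\Delta}.
$$
*For every $\varepsilon>0$,*
$$
n^{-\varepsilon}R_*\ \lesssim\ \inf_{\text{schedules}}\mathcal G\ \lesssim\ R_*\log^2(2n).
$$

The first factor of $R_*$ is the rate of tuned SGD on i.i.d. data (L. Lin et al., 2024; Meterez et al., 2026). The second factor is the price of sequential training, and it appears exactly when $\rho>1/a$. The average of the iterates avoids this price.

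**Theorem 3.5 (Averaging).** *Take a constant step $\eta>0$, and let $\bar w=\frac1n\sum_{t=0}^{n-1}w_t$. For any spectrum and any admissible task sequence,*
$$
G(\bar w)\lesssim\sum_i\Big(\frac{\lambda_i^s}T+\frac{\sigma^2}n\Big)\min\{1,T\lambda_i\}.
$$
*In the power-law model with $b<a+1$, the choice $T=\bar\eta\,n^{\min\{1,a/b\}}$ gives $G(\bar w)\lesssim n^{-(b-1)/\max\{a,b\}}$ for every $\kappa$.*

## 4 Discussion

### 4.1 Technical Understanding in a Simplified Case

The following informal account explains the threshold. Take $b=a$ and $\eta N=1$, so that $T=M$.

Halfway through training, about $M^{1/a}$ directions have eigenvalues of order $1/M$ and are still unlearned. Each holds risk of order $1/M$. Their total, $M^{1/a-1}$, is the usual scaling law.

Later tasks can pass the error in one such direction to directions with larger and larger eigenvalues. Its Euclidean norm shrinks along the way, but its risk can grow by a factor of $M^\rho$, and by no more. The top of the spectrum has room for only a bounded number of directions. The transfer therefore contributes $M^{\rho-1}$, which dominates exactly when $\rho>1/a$.

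For smooth targets, the early tasks can first move error down the spectrum, where it survives until the late tasks bring it back. This round trip produces the third exponent, $2-2\rho$.

In general, $p=p_0$ if and only if $\rho\le\min\{1/a,\ 1-(b-1)/(2a)\}$. For $a=2$ and $b\le3$, the critical ratio is $17+12\sqrt2\approx34$. The table lists $p$ for $a=2$.

| | joint training | $\kappa=25$ | $\kappa=81$ | $\kappa=361$ |
|---|---|---|---|---|
| $b=1.5$ | 0.25 | 0.25 | 0.11 | −0.06 |
| $b=2$ | 0.5 | 0.5 | 0.36 | 0.19 |
| $b=3$ | 1 | 1 | 0.72 | 0.38 |

The exponent is negative when $\rho>b/a$. Worst-case forgetting then diverges with $M$, although the initial risk is bounded independently of the dimension.

### 4.2 Comparison with Existing Work

Suppose that all tasks are diagonal in the basis $(v_i)$, with entries $\lambda_m^i$. For a constant step,
$$
\mathrm{err}_{\rm bias}=\sum_i\lambda_i^{1+s}\prod_m(1-\eta\lambda_m^i)^{2N}\le\sum_i\lambda_i^{1+s}e^{-2(1-\delta)T\lambda_i}.
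$$
These products are the projection terms of Ding et al. (2024). In the power-law model the sum is $O(T^{-p_0})$ for every $\kappa$, so a common eigenbasis hides the transition. A bounded number of distributions, as in J. Wu et al. (2022), hides it as well.

**Proposition 4.1.** *In the power-law model, take a constant step with $T\ge1$. If the covariance changes at most $Q$ times, then*
$$
T^{-p_0}\lesssim\mathrm{err}_{\rm bias}\lesssim\kappa^Q(Q+1)^{p_0}\,T^{-p_0}.
$$

Joint training has the single covariance $\frac1M\sum_mH_m$, so its bias error is of order $T^{-p_0}$. Changing the exponent requires $\Omega(\log M)$ changes of distribution. By Theorem 3.2, $O(\log M)$ changes suffice.

### 4.3 The Impact of Task Ordering and Parameters

**Ordering.** Let $b=a$, $\eta N\ge1$ and $\rho>1/a$. In the hard sequence, the first half of the tasks have covariance $H$. The bias error is $O(T^{-p_0})$ at the midpoint and then grows by a factor of at least order $M^{\Delta-\varepsilon}$. The learner thus loses accuracy that it had already gained.

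If those first tasks are moved to the end, the bias error is $O(T^{-p_0})$, because all the preceding factors are contractions. Reordering the same tasks therefore changes the bias error by a power of $M$. By Theorem 3.1 and Proposition 4.1, the power $\Delta$ is the largest possible. All the tasks have nearly the same eigenvalues, so this effect comes from their eigenvectors.

**Step size.** Decaying the step size removes the noise floor $\eta$, but it shortens the final tasks, which lets error travel farther up the spectrum. A long final task blocks the transfer, but relies on only $N$ samples. The rate $R_*$ balances these two costs.

**Dimension.** The lower bounds need only $d\gtrsim n^{1/a}$. They therefore apply both when $d<n$ and when $d>n$.

## 5 Conclusion

Under bounded covariate shift, sequential SGD keeps the scaling exponent of joint training up to an explicit critical ratio, and we have determined its worst-case exponent beyond that ratio. For isotropic targets, no schedule restores the joint exponent, while averaging does.

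The results concern worst-case sequences with a shared target, and they fix exponents rather than logarithmic factors. The best schedule for $b$ outside $[a,a(1+\gamma)]$ remains open. We have not tested how closely natural task sequences approach the worst case.

## A Support Lemmas

**Notations.** Put $\mu=\sqrt{1-\delta^2}$ and $\theta=(1-\mu)/(2\mu)$. Then (1) gives
$$
\rho=\frac{1-\mu}{1+\mu}=\frac\theta{1+\theta},\qquad\gamma=\frac1{1+\theta}.
$$
A *factor* is a matrix $I-\eta K$ with $K$ admissible and $0\le\eta\le1/2$. Since $0\preceq\eta K\preceq I$,
$$
\eta K\preceq I-(I-\eta K)^2. \tag{6}
$$
A *run* is a product $P$ of factors with the same $K$. It is a contraction that commutes with $K$. For $|r|\le1$, the Löwner–Heinz inequality places $K^r$ between two multiples of $H^r$ whose ratio is $\kappa^{|r|}$. Hence
$$
\|H^{r/2}PH^{-r/2}\|^2\le\kappa\qquad(|r|\le1). \tag{7}
$$
We write $u_t=w_t-w^*$ and $B_t=\|H^{1/2}A_{t,0}H^{s/2}\|_F^2$.

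**Lemma A.1 (Bias–variance decomposition).** *Let $\bar\sigma^2=2\sigma^2+4\alpha\max_tB_t$. For any schedule,*
$$
\tfrac{1-\delta}2\big(\mathrm{err}_{\rm bias}+\sigma^2\mathrm{err}_{\rm var}\big)\le G(w_n)\le\mathrm{err}_{\rm bias}+\bar\sigma^2\mathrm{err}_{\rm var}.
$$

*Proof.* We have $u_t=(I-\eta_tK_t)u_{t-1}+\eta_t\zeta_t$, where $\zeta_t=(K_t-x_tx_t^\top)u_{t-1}+z_tx_t$. The $\zeta_t$ are martingale differences and are uncorrelated with $u_0$. Assumption 2.2 gives
$$
\sigma^2K_t\preceq\mathbb E[\zeta_t\zeta_t^\top]\preceq\big(\sigma^2+\alpha\,\mathbb E\|u_{t-1}\|_{K_t}^2\big)K_t. \tag{8}
$$
With $L_t=\mathbb E\|u_t\|_H^2$, unrolling the recursion yields
$$
L_t=B_t+\sum_{j\le t}\eta_j^2\,\mathbb E\|A_{t,j}\zeta_j\|_H^2 .
$$
By (6) and telescoping,
$$
\sum_{j\le t'}\eta_jA_{t,j}K_jA_{t,j}^\top\preceq A_{t,t'}A_{t,t'}^\top\qquad(t'\le t). \tag{9}
$$
Let $V=\sigma^2+2\alpha\max_tL_t$, so that $\mathbb E[\zeta_t\zeta_t^\top]\preceq VK_t$. Taking $t'=t$ in (9) gives $L_t\le B_t+\bar\eta V\operatorname{tr}H$. Therefore $V\le\sigma^2+2\alpha\max_tB_t+V/2$, that is, $V\le\bar\sigma^2$. Both claims now follow from $\frac{1-\delta}2L_n\le G(w_n)\le L_n$. ∎

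**Lemma A.2 (Energy).** *Let $\mathcal E_i=\sum_t\eta_t\|A_{t-1,0}v_i\|_{K_t}^2$. Then $\mathcal E_i\le\min\{1,8T\lambda_i\}$ and $\langle v_i,A_{n,0}v_i\rangle\ge1-4T\lambda_i$.*

*Proof.* Put $c_i=1-\langle v_i,A_{n,0}v_i\rangle$. By (6), $\mathcal E_i\le1-\|A_{n,0}v_i\|^2\le\min\{1,2c_i\}$. By Cauchy–Schwarz,
$$
c_i=\sum_t\eta_t\langle v_i,K_tA_{t-1,0}v_i\rangle\le\sqrt{2T\lambda_i\mathcal E_i}.
$$
Combining the two inequalities proves the lemma. ∎

**Lemma A.3 (Polynomial contraction).** *Let $A$ be a product of factors with total duration $T$. Suppose that the factors applied first form a run of duration $\tau\ge0$. Let $\|f\|_{H^{-1}}^2\le1$ and $\|f\|^2\le\lambda\le1$, and put $\bar\lambda=\min\{\lambda,1/(1+\tau)\}$. Then*
$$
\|Af\|^2\lesssim\bar\lambda(1+T\bar\lambda)^{-\gamma},\qquad\|Af\|_{H^{-1}}^2\lesssim(1+T\bar\lambda)^{\rho}.
$$

*Proof.* We may assume $Af\ne0$. Steps 1–3 treat $\tau=0$.

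*Step 1: a monotone quantity.* Consider one step $f^+=f-\eta Kf$, and mark updated quantities by $+$. Set
$$
q=H^{-1/2}f,\qquad g=H^{1/2}f,\qquad h=H^{-1/2}Kf,\qquad \xi=h-\mu g,
$$
and let $X=\|q\|^2$, $Y=\|f\|^2=\langle q,g\rangle$ and $Z=\|g\|^2$. Admissibility gives $\|h-g\|\le\delta\|g\|$. This is equivalent to each of the inequalities
$$
\|h\|^2+\mu^2Z\le2\langle g,h\rangle,\qquad\|\xi\|^2\le2(1-\mu)\langle g,h\rangle. \tag{10}
$$
By (6),
$$
Y^+-Y\le-\eta\langle g,h\rangle\le-\eta(1-\delta)Z. \tag{11}
$$
Define $\tilde X=X+4Y/\mu$, $\tilde Y=Y+\mu Z$ and $D=I-(1-\mu)H\succ0$. Using $\|H\|\le1$, $\eta(1+\mu)\le1$ and (10),
$$
\begin{aligned}
\tilde Y^+-\tilde Y&=-2\eta\langle g,h\rangle+\eta^2\|h\|_H^2-2\eta\mu\langle g,Hh\rangle+\eta^2\mu\|Hh\|^2\\
&\le-2\eta\langle g,h\rangle+\eta\|\xi\|_H^2\ \le\ -\frac\eta{1-\mu}\|\xi\|_D^2 .
\end{aligned}
$$
Since $q^+=q-\eta h$,
$$
X^+-X=-2\eta\mu\tilde Y-2\eta\langle q,\xi\rangle+\eta\big(2\mu^2Z+\eta\|h\|^2\big).
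$$
The last term is at most $4\eta\langle g,h\rangle$ by (10). By (11), it is absorbed by the decrease of $4Y/\mu$. Moreover, $D^{-1}\preceq I+H/\mu$, so $|\langle q,\xi\rangle|\le\tilde X^{1/2}\|\xi\|_D$. Thus
$$
\tilde X^+-\tilde X\le-2\eta\mu\tilde Y+2\eta\tilde X^{1/2}\|\xi\|_D .
$$
Because $\theta/(1-\mu)=1/(2\mu)$, the two estimates combine into a square:
$$
\frac{\tilde X^+-\tilde X}{\tilde X}+\theta\,\frac{\tilde Y^+-\tilde Y}{\tilde Y}
\le-\eta\Bigg(\sqrt{\frac{2\mu\tilde Y}{\tilde X}}-\frac{\|\xi\|_D}{\sqrt{2\mu\tilde Y}}\Bigg)^2\le0 .
$$
By concavity of the logarithm, $\tilde X\tilde Y^\theta$ never increases. Since $Z\le Y\le X$, it follows that
$$
XY^\theta\lesssim\lambda^\theta\quad\text{along the whole trajectory.} \tag{12}
$$

*Step 2: decay of $Y$.* Cauchy–Schwarz gives $Z\ge Y^2/X$. By (11) and (12), $Y^+-Y\le-c\eta\lambda^{-\theta}Y^{2+\theta}$ for a constant $c>0$. By convexity, $Y^{-1-\theta}$ increases by at least $c\eta\lambda^{-\theta}$ in each step. Its final value is at least $\lambda^{-1-\theta}(1+cT\lambda)$, which proves the first claim.

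*Step 3: growth of $X$.* Let $j$ be the first time at which $X_j\ge TY_j$, or the final time if there is none. If $j\ge1$, then $X_{j-1}<TY_{j-1}$, so (12) gives $X_{j-1}^{1+\theta}\lesssim(T\lambda)^\theta$. One step multiplies $X$ by at most $4$, since $\eta\|h\|\le\|q\|$. Together with $X_0\le1$, this gives $X_j\lesssim(1+T\lambda)^\rho$.

If any steps remain after time $j$, then by (10) and (11) they move $q$ by at most
$$
\sum\eta\|h\|\le\Big(T\sum\eta\|h\|^2\Big)^{1/2}\le(2TY_j)^{1/2}\le(2X_j)^{1/2}.
$$
This proves the second claim.

*Step 4: the initial run.* A run $P$ of duration $\tau>0$ is a function of $K$ with $0\preceq P\preceq e^{-\tau K}$. Hence
$$
\|Pf\|^2\le\sup_{x\ge0}xe^{-2\tau x}\cdot\|f\|_{K^{-1}}^2\lesssim1/\tau .
$$
Also $\|Pf\|^2\le\lambda$, so $\|Pf\|^2\lesssim\bar\lambda$. By (7), $\|Pf\|_{H^{-1}}^2\le\kappa$. Apply Steps 1–3 to a constant multiple of $Pf$ and the remaining factors. The lemma follows because $1+(T-\tau)\bar\lambda\asymp1+T\bar\lambda$. ∎

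The next lemma shows that many orthogonal vectors can decay almost this slowly under one task sequence.

**Lemma A.4 (Slow trajectories).** *In the power-law model, fix $\gamma'\in(\gamma,1)$ and $\varepsilon>0$. There is $\Lambda\ge8$ such that, whenever $1\le\tau\le T$ and $d\ge CT^{1/a}$, there are $k=\lceil\tau^{1/a}\rceil$ curves $f_j:[0,T]\to\mathbb R^d$ with the following properties. Constants may depend on $\gamma'$.*

*(a) The vectors $f_j(0)$ are orthonormal. Each $f_j(S)$ is a combination of eigenvectors of $H$ with eigenvalues $\asymp1/(\tau+S)$. If $|S-S'|\le\tau$, then*
$$
\langle f_j(S),f_j(S')\rangle\asymp(1+S/\tau)^{-\gamma'}.
$$

*(b) Prescribe the step sizes of a list of tasks with total duration $S_*\le T$. Suppose each task has duration at most $\tau+S/\Lambda$, where $S$ is the duration of the tasks before it in the list. Then there are admissible covariances for which the product of the factors maps $f_j(0)$ to $f_j(S_*)$ for every $j$.*

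*(c) These covariances change $O(\log(2T/\tau))$ times, and their $i$-th eigenvalues lie in $[(1-\varepsilon)\lambda_i,(1+\varepsilon)\lambda_i]$.*

*Proof.* We choose a profile $\psi$, then a small mesh $\beta$, and then a large $\Lambda$.

*Step 1: the profile.* For a function $\psi$ on $(0,\infty)$, put $\psi^\sharp(x)=x\psi'(x)+(x-\gamma'/2)\psi(x)$. We claim that some nonnegative $\psi\in C_c^\infty(0,\infty)$ and some $\delta_1\in(0,\delta)$ satisfy
$$
\int(\psi^\sharp)^2x^{-2}\,dx<\delta_1^2\int\psi^2\,dx. \tag{13}
$$
Take $\psi_0=x^{1-\gamma'/2}e^{-\mu x}$ and $c=1-\gamma'\in(0,\rho)$. Then $\psi_0^\sharp=(c+(1-\mu)x)\psi_0$. The function $\psi_0^2x^{-2}=x^{c-1}e^{-2\mu x}$ is proportional to a Gamma density, under which $\mathbb Ex=c/(2\mu)$ and $\mathbb Ex^2=c(c+1)/(4\mu^2)$. Therefore
$$
\mathbb E\big[(c+(1-\mu)x)^2-\delta^2x^2\big]=\frac c{2\mu}\big((1+\mu)c-(1-\mu)\big)<0 .
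$$
So $\psi_0$ satisfies (13) for some $\delta_1<\delta$.

Now multiply $\psi_0$ by $\chi(\log x/L)$, where $\chi\ge0$ is smooth, compactly supported and equal to $1$ near $0$. Differentiating the cutoff adds a term $O(\psi_0/L)$ to $\psi^\sharp$. Since $\int\psi_0^2x^{-2}dx<\infty$, both integrals in (13) converge to their values for $\psi_0$ as $L\to\infty$. This proves the claim. Choose $J=[x_-,x_+]$ with $x_->0$ such that $\psi$ is supported in $[2x_-,x_+]$.

*Step 2: the curves.* Let $r$ range over $[\Lambda\tau,\Lambda\tau+T]$. Partition $(0,\infty)$ into bins $(e^{-(l+1)\beta},e^{-l\beta}]$, and keep those that meet $[x_-/(\Lambda\tau+T),\,x_+/(\Lambda\tau)]$.

A bin with right endpoint $\nu$ contains at least $(e^{\beta/a}-1)\nu^{-1/a}-1$ of the numbers $i^{-a}$. If $\Lambda$ is large in terms of $\beta$, and $d\ge CT^{1/a}$, each retained bin therefore contains at least $k$ eigenvalues. Choose disjoint index sets $I_1,\dots,I_k$, each containing one index from every retained bin.

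For a smooth function $F$ supported in $J$, a Riemann sum in $\log x$ gives
$$
\beta\sum_{i\in I_j}F(\lambda_ir)=\int F(x)\frac{dx}x+O_F(\beta), \tag{14}
$$
uniformly in $j$ and $r$. Define
$$
\phi_j(r)=\sqrt\beta\,r^{-\gamma'/2}\sum_{i\in I_j}\psi(\lambda_ir)v_i,\qquad f_j(S)=\frac{\phi_j(\Lambda\tau+S)}{\|\phi_j(\Lambda\tau)\|}.
$$
For small $\beta$, (14) gives $\|\phi_j(r)\|\asymp r^{-\gamma'/2}$ and $\|\phi_j'(r)\|\lesssim r^{-1-\gamma'/2}$, with constants independent of $\Lambda$. Changing $r$ by at most $\tau$ thus changes $\phi_j$ by a relative amount $O(1/\Lambda)$. This proves (a).

*Step 3: one increment.* Let $0<\omega\le r/\Lambda$, with $r+\omega\le\Lambda\tau+T$. Put
$$
g_j=H^{1/2}\phi_j(r),\qquad e_j=H^{-1/2}\,\frac{\phi_j(r)-\phi_j(r+\omega)}\omega-g_j .
$$
Both vectors are supported on the indices $i\in I_j$ with $x=\lambda_ir\in J$. By Taylor's theorem, their coordinates equal $\sqrt\beta\,r^{-(1+\gamma')/2}$ times
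$$
x^{1/2}\psi(x)\qquad\text{and}\qquad-x^{-1/2}\big(\psi^\sharp(x)+O(1/\Lambda)\big),
$$
respectively. By (13) and (14), $\|e_j\|\le\delta_1\|g_j\|$ when $\beta$ is small and $\Lambda$ is large.

Hence there is a symmetric matrix $E_j$ with $E_jg_j=e_j$ and $\|E_j\|\le\delta_1$. Indeed, take a scaled reflection of $\operatorname{span}\{g_j,e_j\}$ and extend it by zero. The $E_j$ have rank at most $2$ and act on orthogonal subspaces. The matrix $K=H^{1/2}(I+\sum_jE_j)H^{1/2}$ therefore satisfies
$$
(1-\delta_1)H\preceq K\preceq(1+\delta_1)H,\qquad(I-\omega K)\phi_j(r)=\phi_j(r+\omega)\quad\text{for all }j .
$$

*Step 4: realizing the increment by a run.* Let $W=\operatorname{span}\{v_i:\lambda_ir\in J\}$. The matrix $K$ preserves $W$, equals $H$ on $W^\perp$, and satisfies $\|\omega K|_W\|\le2x_+/\Lambda$.

Given step sizes with sum $\omega$, let $\pi(x)=1-\prod_t(1-\eta_tx)$. On $[0,1/\omega]$, this function is strictly increasing and satisfies $\omega x(1-\omega x/2)\le\pi(x)\le\omega x$. Define $\tilde K=\pi^{-1}(\omega K)$ on $W$ and $\tilde K=H$ on $W^\perp$. Then
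$$
K\preceq\tilde K\preceq(1+O(1/\Lambda))K, \tag{15}
$$
so $\tilde K$ is admissible for large $\Lambda$. On $W$ we have $\prod_t(I-\eta_t\tilde K)=I-\omega K$. This run therefore maps every $\phi_j(r)$ exactly to $\phi_j(r+\omega)$.

*Step 5: the sequence.* Merge consecutive tasks greedily into blocks of duration at most $r/\Lambda$, where $r=\Lambda\tau+S$ is evaluated at the start of the block. By hypothesis, each block contains at least one task. Give each block the covariance from Step 4, or $H$ if its duration is zero. This proves (b).

Any two consecutive blocks multiply $r$ by at least $1+1/\Lambda$, which bounds the number of changes.

Finally, $K-H$ has rank at most $2k$. On $W$, both $K$ and $H$ have spectrum in $[(1-\delta)x_-/r,\,2x_+/r]$. Their eigenvalues outside this interval coincide, with the same indices. The indices inside it satisfy $i\ge(\Lambda\tau/(2x_+))^{1/a}$, so $k/i=O(\Lambda^{-1/a})$. They also satisfy $i+2k\le d$ when $C$ is large. By Weyl's inequalities, the $i$-th eigenvalue of $K$ lies in $[\lambda_{i+2k},\lambda_{i-2k}]$. Together with (15), this proves (c) for large $\Lambda$. ∎

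**The hard sequences.** Assume the hypotheses of Theorem 3.2. Choose $\gamma'\in(\gamma,1)$ with $\gamma'\le\gamma+\varepsilon/2$, take $\Lambda$ from Lemma A.4, and put $\Theta=T/\tau$. All tasks below are centered Gaussian.

* **Sequence I** has $H_m=H$ for all $m$.

If $\Theta\ge8$, then (3) gives $\tau_m\le T/4$. Split the schedule at the task boundary nearest to time $T/2$, and write $A_{n,0}=A''A'$. The durations $T',T''$ of the two parts satisfy $|T'-T''|\le\max_m\tau_m$, so both are $\asymp T$.

* **Sequence II** uses $H$ in the first part. To the second part we apply Lemma A.4, listing its tasks in reverse order, which (3) permits. The factors are symmetric, so $A''^\top f_j(0)=f_j(T'')$.
* **Sequence III** is defined when all $\tau_m\le\tau$. Its second part is that of Sequence II. To its first part we apply Lemma A.4 in forward order, so that $A'f_j(0)=f_j(T')$.

By Lemma A.4(a),
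$$
H^r\succeq c\,\tau^{-r}\sum_{j=1}^kf_j(0)f_j(0)^\top\qquad(|r|\le1) \tag{16}
$$
for a constant $c>0$. We also use $\prod_t(1-\eta_t\lambda)\ge\exp(-2\lambda\sum_t\eta_t)$, which holds for $0\le\lambda\le1$.

## B Variance Error

### B.1 Upper Bound

For a nonincreasing schedule, summation by parts and (9) give
$$
\mathrm{err}_{\rm var}\le\sum_{t=1}^n(\eta_t-\eta_{t+1})\|H^{1/2}A_{n,t}\|_F^2 .
$$
The product $A_{n,t}^\top$ has duration $S_t$ and starts with a run of duration $\min\{S_t,\tau_M\}$. Apply Lemma A.3 to each $f=H^{1/2}v_i$ and sum over $i$. This gives
$$
\|H^{1/2}A_{n,t}\|_F^2\lesssim\Psi_0(S_t,\min\{S_t,\tau_M\}),
$$
which proves the variance bound of Theorem 3.1.

### B.2 Lower Bound

For Sequence I and $1\le U\le n$, keep only the eigenvalues $\lambda_i\le1/U$ and the steps with $S_t\le U$. We obtain
$$
\mathrm{err}_{\rm var}\gtrsim U^{1/a-2}\sum_{t:\,S_t\le U}\eta_t^2. \tag{17}
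$$
Taking $U=T$ and using Cauchy–Schwarz gives $\mathrm{err}_{\rm var}\gtrsim T^{1/a}/n$.

For Sequence II, let $t$ be a step of the first part. Then $A_{n,t}=A''P$, where $P$ is a run with covariance $H$. The vector $f_j(T'')$ involves only eigenvalues $\asymp1/T$, on which $P$ is bounded below by a positive constant. By (16),
$$
\|H^{1/2}A_{n,t}H^{1/2}\|_F^2\gtrsim\frac1\tau\sum_j\|H^{1/2}Pf_j(T'')\|^2\gtrsim\tau^{1/a-1}T^{-1}\Theta^{-\gamma'} .
$$
Over the first part, $\sum_t\eta_t^2\ge T'^2/n$. Hence
$$
\mathrm{err}_{\rm var}\gtrsim\frac{T^{1/a}}n\,\Theta^{1-\gamma'-1/a}. \tag{18}
$$

## C Bias Error

### C.1 Upper Bound

**The case $s\le0$.** Put $f=A_{n,0}^\top H^{1/2}v_i$. Hölder's inequality and Lemma A.3, with $\tau=\tau_M$, give
$$
\|f\|_{H^s}^2\le\big(\|f\|_{H^{-1}}^2\big)^{-s}\big(\|f\|^2\big)^{1+s}\lesssim\bar\lambda_i^{\,1+s}(1+T\bar\lambda_i)^{-s-\gamma}.
$$
Summing over $i$ proves $\mathrm{err}_{\rm bias}\lesssim\Psi_s(T,\tau_M)$.

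**The case $s>0$.** Write $A_{n,0}=A_2A_1$, splitting at the step boundary nearest to time $T/2$. Both $A_1$ and $A_2^\top$ have duration at least $(T-1)/2$. Since $\tau_1\ge\tau_M$, both start with a run of duration at least $(\tau_M-1)/2$.

Let $\Pi_\lambda$ project onto the eigenvectors of $H$ with eigenvalue at most $\lambda$, and put $\bar\lambda=\min\{\lambda,1/(1+\tau_M)\}$. The function $\lambda(1+T\lambda)^{-\gamma}$ is increasing in $\lambda$. Lemma A.3 therefore gives
$$
\|AH^{1/2}\Pi_\lambda\|^2\lesssim\bar\lambda(1+T\bar\lambda)^{-\gamma}\qquad\text{for }A\in\{A_1,A_2^\top\}. \tag{19}
$$
Let $\mathsf s_i$ denote the $i$-th largest singular value. The range of $\Pi_{\lambda_i}$ has codimension at most $i-1$, so the min–max principle yields
$$
\mathsf s_i(H^{1/2}A_2)^2\lesssim\bar\lambda_i(1+T\bar\lambda_i)^{-\gamma},\qquad\mathsf s_i(A_1H^{s/2})\le\|A_1H^{s/2}\Pi_{\lambda_i}\| .
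$$
To bound the last norm, split the eigenvalues into the block $(\bar\lambda_i,\lambda_i]$ and the blocks $(\nu/2,\nu]$ with $\nu=2^{-l}\bar\lambda_i$, $l\ge0$. Assign $\nu=\bar\lambda_i$ to the first block. On each block $\lambda^{s-1}\lesssim\nu^{s-1}$, because $s\le1$. The squared operator norm is subadditive over these orthogonal blocks, so (19) gives
$$
\mathsf s_i(A_1H^{s/2})^2\lesssim\sum_\nu\nu^s(1+T\nu)^{-\gamma}\lesssim\ell\,\bar\lambda_i^{\,s}(1+T\bar\lambda_i)^{-\min\{s,\gamma\}} .
$$
Von Neumann's trace inequality implies $\|UV\|_F^2\le\sum_i\mathsf s_i(U)^2\mathsf s_i(V)^2$. Taking $U=H^{1/2}A_2$ and $V=A_1H^{s/2}$ proves $\mathrm{err}_{\rm bias}\lesssim\ell\,\Psi_s(T,\tau_M)$.

**Intermediate times.** If $mN\le t\le(m+1)N$, then $B_t\le\kappa B_{mN}$ by (7). Since $H^s\preceq H^{\min\{s,0\}}$, the first case applied to the first $m$ tasks gives $B_{mN}\lesssim\Psi_{\min\{s,0\}}(T_m,\tau_m)$. This bounds $\bar\sigma^2$. Together with Lemma A.1 and Section B.1, it completes the proof of Theorem 3.1. ∎

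### C.2 Lower Bound

For Sequence I, the eigenvalues below $1/T$ give
$$
\mathrm{err}_{\rm bias}\gtrsim\sum_{\lambda_i\le1/T}\lambda_i^{1+s}\gtrsim T^{-p_0}=\tau^{-p_0}\Theta^{-p_0}.
$$
For Sequence II, the argument of Section B.2 gives
$$
\mathrm{err}_{\rm bias}\gtrsim\frac1\tau\sum_j\|H^{s/2}A'f_j(T'')\|^2\gtrsim\tau^{-p_0}\Theta^{-s-\gamma'}=T^{-p_0}\Theta^{1-\gamma'-1/a}.
$$
For Sequence III, apply (16) with both $r=1$ and $r=s$. Since $|T'-T''|\le\tau$, Lemma A.4(a) gives
$$
\mathrm{err}_{\rm bias}\gtrsim\tau^{-1-s}\sum_j\langle f_j(T''),f_j(T')\rangle^2\gtrsim\tau^{-p_0}\Theta^{-2\gamma'}.
$$

Now apply Lemma A.1. If $\Theta<8$, Sequence I already proves (4) and (5). If $\Theta\ge8$, the bias bounds above and the variance bounds of Section B.2 show that Sequence I or II attains (4). One of the three sequences attains (5). The remaining claims follow from Lemma A.4(c). This proves Theorem 3.2. ∎

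## D Scaling Laws

We first evaluate $\Psi_s$ in the power-law model. Let $T\ge\tau\ge0$ and $\bar\Theta=(1+T)/(1+\tau)$. For each $l\ge0$, there are $O((2^l(1+\tau))^{1/a})$ indices with $(1+\tau)\bar\lambda_i\in(2^{-l-1},2^{-l}]$. Hence
$$
\Psi_s(T,\tau)\lesssim(1+\tau)^{-p_0}\sum_{l\ge0}\frac{2^{-lp_0}}{(1+2^{-l}\bar\Theta)^{\gamma+\min\{s,\gamma\}}}\lesssim(1+\tau)^{-p_0}\,\bar\Theta^{-p}\log(2\bar\Theta). \tag{20}
$$

### D.1 Proof of Theorem 3.3

The first term of the lower bound is (5). The term $\eta$ follows from (17) with $U=1$, since at least $1/\eta$ steps have $S_t\le1$.

For the upper bound, Theorem 3.1 and (20) give the stated bias term and $\mathrm{err}_{\rm var}\lesssim\eta$. If $p>0$, then $\bar\sigma^2\lesssim1$. This is immediate for $s\ge0$ and follows from (20) for $s<0$. If $p\le0$, then $s<0$, and (20) gives
$$
\bar\sigma^2\lesssim1+\tau^{-p_0}(T/\tau)^{-p}\log(2M).
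$$
In both cases $\eta\bar\sigma^2$ is within the claimed bound. ∎

### D.2 Proof of Theorem 3.4

Here $0\le s\le\gamma$, so $p=p_0-\Delta>0$. Put $T_*=n^{a/b}$. Let $\tau_*=\max\{1,T_*M^{-1/\rho}\}$ if $\Delta>0$, and $\tau_*=1$ otherwise. Then
$$
R_*=\tau_*^{-\Delta}T_*^{-p}=\tau_*^{-\Delta}\,T_*^{1/a+\Delta}/n\le1 .
$$
If $\Delta>0$, then $1/a+\Delta=\rho$, and hence
$$
\tau_*^{1/a}/N=\tau_*^{-\Delta}\,\tau_*^\rho M/n\ge R_*,\quad\text{with equality when }\tau_*>1. \tag{21}
$$

**Lower bound.** Fix any schedule. If $T<1$, the first eigendirection of Sequence I gives $\mathcal G\gtrsim1$. Otherwise set
$$
\tau=\max\Big\{1,\ \max_m\big(\tau_m-S_{mN}/\Lambda\big)\Big\}.
$$
Then $1\le\tau\le T$ and (3) holds. By (4),
$$
\mathcal G\gtrsim n^{-\varepsilon}\tau^{-\Delta}\big(T^{-p}+T^{1/a+\Delta}/n\big)\ge n^{-\varepsilon}\tau^{-\Delta}T_*^{-p}.
$$
The last step holds because one summand decreases in $T$, the other increases, and they agree at $T_*$. This settles the cases $\Delta=0$ and $\tau\le\tau_*$.

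In the remaining case, $\tau>\tau_*\ge1$, so some task has $\tau_m=\tau+S_{mN}/\Lambda$. Apply (17) with $U=\tau_m+S_{mN}\asymp\tau_m$, keeping only the steps of that task. By Cauchy–Schwarz and (21),
$$
\mathcal G\gtrsim\tau_m^{1/a}/N\ge\tau_*^{1/a}/N\ge R_* .
$$

**Upper bound.** With $j=n-t+1$, use
$$
\eta_t=\frac{\bar\eta}2\bigg[\frac{T_*}n\Big(\frac jn\Big)^a+\mathbf 1_{\{\tau_*>1\}}\frac{\tau_*}N\min\Big\{1,\frac jN\Big\}^a\bigg].
$$
We have $T_*/n\le1$, and $\tau_*/N\le T_*/n$ when $\tau_*>1$. So this is a valid nonincreasing schedule, with $T\asymp T_*$ and $1+\tau_M\gtrsim\tau_*$. Theorem 3.1 and (20) give $\mathrm{err}_{\rm bias}\lesssim R_*\log^2(2n)$ and $\bar\sigma^2\lesssim1$.

For the variance, (20) with $s=0$ gives
$$
\Psi_0(S,\min\{S,\tau_M\})\lesssim F(1+S)\log(2n),\qquad F(U)=U^{1/a-1}+\tau_*^{-\Delta}U^{1/a+\Delta-1}.
$$
The function $F$ is decreasing. Each component of the schedule has the form $\frac{\bar\eta U}{2L}\min\{1,j/L\}^a$, where $(L,U)$ is $(n,T_*)$ or $(N,\tau_*)$.

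Put $U_j=U(j/L)^{a+1}$. For $j\le L$, the component contributes $O(U_j/j^2)$ to $\eta_t-\eta_{t+1}$, and $1+S_t\ge S_{t-1}\gtrsim U_j$. For $j>L$, it contributes nothing. Its share of the variance bound is therefore at most a constant times $\log(2n)$ times
$$
\sum_{j\le L}\frac{U_jF(U_j)}{j^2}\le UF(U)\sum_{j\le L}\frac{(j/L)^{1+1/a}}{j^2}\lesssim\frac{UF(U)}L .
$$
For $(n,T_*)$, the last quantity is at most $2R_*$. For $(N,\tau_*)$, which is present only when $\tau_*>1$, it equals $2R_*$ by (21). ∎

### D.3 Proof of Proposition 4.1

We have $\mathrm{err}_{\rm bias}\ge\sum_i\lambda_i^{1+s}\langle v_i,A_{n,0}v_i\rangle^2$. By Lemma A.2, the inner product is at least $1/2$ when $\lambda_i\le1/(8T)$. This gives the lower bound.

For the upper bound, write $A_{n,0}$ as a product of at most $Q+1$ runs. One of them, say $P$ with covariance $K$, has duration $U\ge T/(Q+1)$. Apply (7) with $r=1$ to the later runs and with $r=-s$ to the earlier ones. This gives
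$$
\mathrm{err}_{\rm bias}\le\kappa^Q\|H^{1/2}PH^{s/2}\|_F^2\lesssim\kappa^Q\operatorname{tr}\big(K^{1+s}e^{-2UK}\big)\lesssim\kappa^QU^{-p_0},
$$
because the $i$-th eigenvalue of $K$ is $\asymp i^{-a}$. ∎

## E Extension to Averaged Iterates

We prove Theorem 3.5. By linearity, $u_t$ is the sum of the process with no label noise and the process started from $u_0=0$. It suffices to bound $\mathbb E\|\bar u\|_H^2$ for each, where $\bar u=\frac1n\sum_{t<n}u_t$.

**No label noise.** Let $\mathcal R=\sum_{t<n}\mathbb E\|u_t\|_{K_{t+1}}^2$. By (6) and telescoping,
$$
\eta\sum_{t=j}^{n-1}\|K_{t+1}^{1/2}A_{t,j}K_j^{1/2}\|_F^2\le\operatorname{tr}K_j\le2\operatorname{tr}H .
$$
Unroll $u_t$ and apply (8) with $\sigma=0$. This gives
$$
\mathcal R\le\frac1\eta\sum_i\lambda_i^s\mathcal E_i+2\alpha\eta\operatorname{tr}(H)\,\mathcal R .
$$
The coefficient of $\mathcal R$ on the right is at most $1/2$. By Jensen's inequality and Lemma A.2,
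$$
\mathbb E\|\bar u\|_H^2\lesssim\frac{\mathcal R}n\lesssim\frac1T\sum_i\lambda_i^s\min\{1,T\lambda_i\}.
$$

**Zero initial error.** The proof of Lemma A.1 now gives $\mathbb E[\zeta_t\zeta_t^\top]\preceq2\sigma^2K_t$. Fix $i$ and put $g=H^{1/2}v_i$. Define $q_n=0$ and $q_{t-1}=(I-\eta K_t)q_t+\eta g$. Then
$$
\langle g,\bar u\rangle=\frac1n\sum_{t=1}^n\langle q_t,\zeta_t\rangle,\qquad\text{so}\qquad\mathbb E\langle g,\bar u\rangle^2\le\frac{4\sigma^2}{n^2}\,\mathcal W,\qquad\mathcal W=\sum_{t=0}^{n-1}\|q_t\|_H^2 .
$$
By (6),
$$
\|q_{t-1}\|^2-2\eta\langle g,q_{t-1}\rangle\le\|q_{t-1}-\eta g\|^2\le\|q_t\|^2-\eta\|q_t\|_{K_t}^2 .
$$
Sum over $t$, and use $\|q_0\|^2\ge\eta\|q_0\|_H^2$. This yields
$$
(1-\delta)\,\mathcal W\le2\sum_{t<n}\langle g,q_t\rangle .
$$
The right side is at most $2\sqrt{n\mathcal W}$, since $\langle g,q_t\rangle\le\|q_t\|_H$. It is also at most $2nT\lambda_i$, since $\|q_t\|\le T\|g\|$. Hence $\mathcal W\lesssim n\min\{1,T\lambda_i\}$. Summing over $i$ gives
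$$
\mathbb E\|\bar u\|_H^2\lesssim\frac{\sigma^2}n\sum_i\min\{1,T\lambda_i\},
$$
which proves the general bound.

In the power-law model with $b<a+1$, we have $as<1$. The bound is then $O(T^{-p_0}+T^{1/a}/n)$ for $T\gtrsim1$. Substituting $T=\bar\eta\,n^{\min\{1,a/b\}}$ completes the proof. ∎
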